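# A SHORT PROOF OF THE UNIQUENESS CONDITIONS FOR CROSS-VALIDATION SELECTED SMOOTHING PARAMETERS

Claude

*Autonomous unpublished manuscript*

Li and Zhou (2005) studied when the leading term of the kernel cross-validation function has a unique minimizer. They found a necessary and sufficient condition for continuous covariates. For mixed continuous and categorical covariates, they described all minimizers under the same condition and gave a further condition sufficient for uniqueness. We prove both of their theorems in full by a shorter argument. A single midpoint inequality yields the set of minimizers and the assertion about the Hessian, without computing any derivative of the objective. Necessity follows from a translation.

## 1. MOTIVATION AND RESULTS

Cross-validation (CV) is a standard way to choose the smoothing parameters of a kernel estimator. Its asymptotic theory compares the selected parameters with nonstochastic benchmark values, which minimize the leading term of the CV function. With one continuous regressor, the setting of Härdle, Hall, and Marron (1988), this term is $C_1h^4+C_2/(nh)$ with $C_1\ge 0$ and $C_2>0$. It has a unique minimizer exactly when $C_1>0$. With several regressors the bias contributions may cancel, and it is less clear when the benchmark is well defined.

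Yang and Tschernig (1999) treat the existence of optimal bandwidths for multivariate local linear regression. For mixed data, Hall, Racine, and Li (2004) and Li and Racine (2004) obtain uniqueness by assuming that a matrix of integrated bias products is positive definite. Li and Zhou (2005) weaken that assumption. The purpose of this note is to simplify their proofs.

Suppose there are $p\ge1$ continuous covariates with bandwidths $h_1,\dots,h_p$ and $q\ge0$ categorical covariates with smoothing parameters $\lambda_1,\dots,\lambda_q$. In the regression and conditional density problems considered by Li and Zhou, the leading term of the CV function is

$$
c_0\int\Big\{\sum_{j=1}^pB_j(x)h_j^2+\sum_{j=1}^qB_{p+j}(x)\lambda_j\Big\}^2dx+\frac{c_0}{nh_1\cdots h_p}.\tag{1.1}
$$

Here $c_0>0$, the functions $B_j$ depend on the model and the estimator, and $\int dx$ includes summation over the categories. Substituting $h_j=z_j^{1/2}n^{-1/(p+4)}$ and $\lambda_j=z_{p+j}n^{-2/(p+4)}$ turns (1.1) into $c_0n^{-4/(p+4)}\chi(z)$, where

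$$
\chi(z)=z'Az+V(z),\qquad V(z)=(z_1\cdots z_p)^{-1/2},\tag{1.2}
$$

and $A$ has entries $\int B_j(x)B_s(x)\,dx$.

From now on $A$ is an arbitrary symmetric positive semidefinite matrix of order $p+q$. We minimize $\chi$ over

$$
\mathbb Z=(0,\infty)^p\times[0,\infty)^q .
$$

The function $\chi$ is smooth on the open set $U=(0,\infty)^p\times\mathbb R^q\supseteq\mathbb Z$, and $\mathcal H(z)$ denotes its Hessian. Write $z=(z_{(1)},z_{(2)})$ with $z_{(1)}\in\mathbb R^p$ and $z_{(2)}\in\mathbb R^q$. Let $A_{22}$ be the lower right $q\times q$ block of $A$, and put

$$
\mu=\inf_{z\in\mathbb Z,\ \|z\|=1}z'Az,\qquad
L=\{d\in\mathbb R^{p+q}: d_{(1)}=0,\ A_{22}d_{(2)}=0\},\tag{1.3}
$$

with $L=\{0\}$ when $q=0$. The first result concerns continuous covariates only.

**THEOREM 1.1** (Li and Zhou, 2005). *Let $q=0$. Then $\chi$ has exactly one minimizer in $(0,\infty)^p$ if and only if $\mu>0$.*

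The second allows categorical covariates as well.

**THEOREM 1.2** (Li and Zhou, 2005). *Let $q\ge 0$ and suppose that $\mu>0$.*

*(i) The function $\chi$ attains its minimum over $\mathbb Z$ at some $z^*\in\mathbb Z$.*

*(ii) A point $y\in\mathbb Z$ is a minimizer if and only if $y-z^*\in L$.*

*(iii) If $q=0$ or $A_{22}$ is positive definite, then $z^*$ is the only minimizer, and $\mathcal H(z)$ is positive definite for every $z\in\mathbb Z$.*

Because $z^*\in\mathbb Z$, all its coordinates are finite, the first $p$ are positive, and the others are nonnegative.

The case $q=0$ has older relatives in matrix scaling. The first-order condition for (1.2) says that $DAD$, with $D=\operatorname{diag}(z)$, has all row sums equal to $V(z)/4$. Marshall and Olkin (1968) study the existence and uniqueness of such scalings. A positive semidefinite matrix admits one precisely when it has no nonzero nonnegative null vector; see Khachiyan and Kalantari (1992) and the survey of Idel (2016). We use none of these results. For the mixed case, the only earlier proof known to us is that of Li and Zhou.

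## 2. PROOFS AND DISCUSSIONS

We use two elementary facts. First, the unit vectors of $\mathbb Z$ are dense in the compact set of nonnegative unit vectors, so

$$
\mu=\min\{v'Av: v\in[0,\infty)^{p+q},\ \|v\|=1\}.\tag{2.1}
$$

Second, a symmetric positive semidefinite matrix $M$, such as $A$ or $A_{22}$, satisfies $d'Md=\|M^{1/2}d\|^2$. Hence

$$
d'Md=0\iff Md=0.\tag{2.2}
$$

**Proof of Theorem 1.1.** Sufficiency is contained in Theorem 1.2, which is proved independently below. If $\mu=0$, then (2.1) and (2.2) give a nonnegative $v\ne0$ with $Av=0$. Replacing any $z\in\mathbb Z$ by $z+v\in\mathbb Z$ leaves $z'Az$ unchanged and strictly increases $z_1\cdots z_p$. Thus $\chi(z+v)<\chi(z)$, and no minimizer exists. ∎

**Remark 2.1.** For $q>0$ and $\mu=0$, the same translation gives $\chi(z+v)\le\chi(z)$, so it carries any minimizer to a different one. Therefore $\mu>0$ is necessary for a unique minimizer for every $q$. Li and Zhou state necessity for $q=0$. Their proof distinguishes whether $v$ has zero coordinates. If it does, they follow a curve $t^{\varepsilon-1}(v+tu)$ for a suitable vector $u$, with $\varepsilon$ fitted to the number of zeros. Translation makes both the case distinction and the curve unnecessary. The underlying notion, a direction of recession, is standard in convex analysis (Rockafellar, 1970).

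**Proof of Theorem 1.2.** Let $z\pm d\in U$, so that $|d_j|<z_j$ for $j\le p$, and put $s=\sum_{j=1}^pd_j^2/z_j^2$. Using $(a+b)/2\ge\sqrt{ab}$ once and $1+x\le e^x$ twice, we get

$$
\frac{V(z+d)+V(z-d)}2\ \ge\ V(z)\prod_{j=1}^p\Big(1-\frac{d_j^2}{z_j^2}\Big)^{-1/4}\ \ge\ V(z)e^{s/4}\ \ge\ V(z)\Big(1+\frac s4\Big).
$$

The values of the quadratic term at $z+d$ and $z-d$ have average $z'Az+d'Ad$. Adding this gives the midpoint inequality

$$
\frac{\chi(z+d)+\chi(z-d)}2-\chi(z)\ \ge\ d'Ad+\frac{V(z)}4\sum_{j=1}^p\frac{d_j^2}{z_j^2}\ =:\ Q_z(d).\tag{2.3}
$$

Both terms of $Q_z(d)$ are nonnegative. The second vanishes exactly when $d_{(1)}=0$, and the first then equals $d_{(2)}'A_{22}d_{(2)}$. By (2.2),

$$
Q_z(d)=0\iff d\in L.\tag{2.4}
$$

(i) Let $c=\chi(1,\dots,1)>0$. Every $z\in\mathbb Z$ with $\chi(z)\le c$ satisfies $z'Az\le c$ and $V(z)\le c$, and so belongs to

$$
K=\{z\in[0,\infty)^{p+q}:\ \mu\|z\|^2\le c,\ \ z_1\cdots z_p\ge c^{-2}\}.
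$$

Since $\mu>0$, this is a nonempty compact subset of $\mathbb Z$. The continuous function $\chi$ has a minimizer $z^*$ on $K$, and $\chi(z^*)\le c<\chi(z)$ for all $z\in\mathbb Z\setminus K$.

(ii) Let $y$ be a minimizer, and take $z=(y+z^*)/2\in\mathbb Z$ and $d=(y-z^*)/2$ in (2.3). The left side is $\chi(z^*)-\chi(z)\le0$. Hence $Q_z(d)=0$, and $y-z^*\in L$ by (2.4).

Conversely, let $y\in\mathbb Z$ and $d=y-z^*\in L$. Then $d_{(1)}=0$ and $d'Ad=0$, so $Ad=0$ by (2.2). Each term of (1.2) therefore has the same value at $y$ as at $z^*$.

(iii) Here $L=\{0\}$, so (ii) gives uniqueness. Fix $z\in\mathbb Z$ and $d\ne0$. For small $t>0$ we have $z\pm td\in U$. Apply (2.3) to $td$, divide by $t^2$, and let $t\to0$. Since $\chi$ is smooth on $U$ and $Q_z(td)=t^2Q_z(d)$, we obtain

$$
\tfrac12\,d'\mathcal H(z)d\ \ge\ Q_z(d)\ >\ 0,
$$

where the last inequality follows from (2.4). ∎

**Remark 2.2.** Part (i) is Li and Zhou's compactness argument, except that our compact set lies inside $\mathbb Z$. No lower semicontinuous extension of $\chi$ is then needed.

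The main saving is in (ii) and (iii). The original proof computes the Hessian matrix and analyzes its blocks to establish convexity and definiteness. It then shows that $\chi$ is constant between two minimizers and uses a second-order expansion at one of them to identify $z_{(1)}$. Finally, it differentiates an auxiliary quadratic to constrain $z_{(2)}$. Inequality (2.3) replaces all these steps and treats the two blocks together. It needs no first-order condition, so minimizers with zero coordinates in $z_{(2)}$ require no special care.

Comparing two minimizers with their midpoint is a classical device, familiar from the parallelogram-law proof that a convex set in Hilbert space has at most one point of least norm. The use of the arithmetic–geometric mean inequality for products at a midpoint is classical too. Our contribution is to combine them in a form that gives both (ii) and (iii).

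We end with an example showing that the necessary condition of Remark 2.1 need not be sufficient for uniqueness with mixed covariates. Take $p=1$, $q=2$, and

$$
A=\begin{pmatrix}2&-1&-1\\-1&1&1\\-1&1&1\end{pmatrix},\qquad
\chi(z)=z_1^2+(z_1-z_2-z_3)^2+z_1^{-1/2}.
$$

The only nonnegative zero of the quadratic part is the origin, so $\mu>0$ by (2.1). The function $z_1^2+z_1^{-1/2}$ is smallest at $z_1=4^{-2/5}$. The minimizers of $\chi$ therefore form the segment

$$
z_1=z_2+z_3=4^{-2/5},\qquad z_2,z_3\ge0.
$$

Its direction $(0,1,-1)'$ spans $L$, in agreement with Theorem 1.2(ii).
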